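# Failure Probability of Random Shallow ReLU Networks: Sharp Exponents under Fourier Decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lamperski and Lekang studied functions on $\mathbb R^n$ whose Fourier transforms decay like $\|\omega\|^{-k}$, with $k\ge n+3$. They showed that $m$ random ReLU neurons give uniform error $O(\sqrt{\log(4/\nu)/m})$ on a ball, except with probability $\nu$. This paper determines how far the dependence on $\nu$ can be improved. Fix $n\ge2$ and $k>n$, and let $\gamma=\min\{k-n,(k-1)/n,2\}$. Suppose that the neurons are sampled uniformly, the output layer is optimized, $\epsilon$ is small, and $m$ exceeds a polynomial in $1/\epsilon$. We show that the worst-case probability of missing accuracy $\epsilon$ is $\exp(-\Theta(m\epsilon^{1/\gamma}))$. No other distribution of i.i.d. neurons improves the order of this exponent. Similarly, forbidding a set of hidden parameters of measure $\delta$ creates a worst-case error of exact order $\delta^\gamma$, even at unlimited width. The lower bounds rest on the construction of a compactly supported function whose Radon transform, in slope–intercept coordinates, vanishes outside a set of finite measure. As an application, we find the number of neurons that confidence and tolerance to neuron loss cost in the approximation hypothesis of model reference adaptive control.

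## I. Introduction

Many adaptive controllers model an unknown nonlinearity by a shallow network whose hidden layer is drawn at random and then frozen. Their guarantees assume that some output layer approximates the nonlinearity uniformly on a ball [2]. A bad draw cannot be repaired by adaptation, so the probability of a bad draw is part of the guarantee.

Lamperski and Lekang [1] bounded this probability for ReLU networks. Their targets satisfy $|\hat f(\omega)|\le\rho/(1+\|\omega\|^k)$ with $k\ge n+3$, and their sampling density is bounded below. They showed that order $\epsilon^{-2}\log(4/\nu)$ neurons give accuracy $\epsilon$ with probability $1-\nu$. Their output coefficients come from importance sampling, which leaves open how reliable the hidden layer itself is.

The main contribution of this paper is an answer up to constant factors, for every fixed $n\ge2$ and $k>n$. It is governed by the exponent

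$$
\gamma=\min\Big\{k-n,\ \frac{k-1}{n},\ 2\Big\}. \tag{1}
$$

For small $\epsilon$, order $\epsilon^{-1/\gamma}\log(1/\nu)$ i.i.d. neurons are necessary in the worst case, whatever their distribution. For every density bounded below, this many suffice, in addition to a number that is polynomial in $1/\epsilon$ and independent of $\nu$. At $k=n+3$, the factor multiplying $\log(1/\nu)$ therefore drops from $\epsilon^{-2}$ to $\epsilon^{-n/(n+2)}$, and it can drop no further. The same exponent gives the worst-case error when a fraction of the neurons of a sufficiently wide random network is lost, or when a small set of parameters is never sampled.

The hardest part is the lower bound for $n+1<k<2n+1$. It requires a measure that annihilates every neuron outside a small set of parameters. Approximate annihilation is not enough, because neither the width nor the coefficients are bounded. We obtain such measures from a nonzero compactly supported function that integrates to zero over the hyperplane $x_n+\xi^\top x'=s$ for all $(\xi,s)$ outside a set of finite Lebesgue measure.

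As an application, we replace the neuron count that [1] gives for a controller from [2] by one whose confidence term has optimal order.

Confidence terms of the form $\sqrt{\log(1/\nu)/m}$ go back to Rahimi and Recht [3]. Apart from [1], the closest upper bound is due to Liu, Mao and Xu [4]. They bound the $L_2$ error for targets in $H^{(n+3)/2}$ by a power of the fill distance of the parameters. For random parameters, this gives order $(\log(m/\nu)/m)^{(n+3)/(2n)}$. Their class is larger than that of [1], but the norm is weaker, and their exponent is smaller than $\gamma$ whenever $k>n+2$. He and Tian [5] prove high-probability $L_p$ bounds, $1<p<\infty$, for networks that also contain deterministic neurons.

Existing lower bounds address other questions. The saturation bounds in [6], [7] depend on the width and on the separation of the parameters. Those in [8], [9] give the width needed in high dimensions. The lower bound here is an error floor that is independent of the width.

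Several ideas are borrowed. The link between ReLU networks and the Radon transform is well known [10], and Lemma 1 is a case of Helgason's range theorem [11]. Our construction is in the spirit of the functions with support of finite measure and gaps in their spectra [12], [13], and of sets with prescribed projections [14]. The upper bound uses the zonoid approximation theorem of Siegel [15], which completes work of Matoušek [16]. It also uses a count of samples in level sets, as in the small-ball method [17].

Section II fixes notation. Section III states and proves the approximation results, Section IV treats the control problem, and Section V lists open questions.

## II. Notation

Throughout, $n\ge2$ and $k>n$ are fixed. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $n$ and $k$ and may change from line to line. Random variables are bold.

The closed unit ball of $\mathbb R^n$ is $B$, and we write $x=(x',x_n)$ with $x'\in\mathbb R^{n-1}$. Let $\sigma(t)=\max\{0,t\}$. The neuron with parameter $\theta=(\alpha,t)\in\mathbb S^{n-1}\times\mathbb R$ is $\sigma_\theta(x)=\sigma(\alpha^\top x-t)$. The uniform probability measure on $\mathbb S^{n-1}$ is $d\alpha$, and the one on $\Omega=\mathbb S^{n-1}\times[-1,1]$ is $d\lambda=\frac12d\alpha\,dt$. The length of $E\subset\mathbb R$ is $|E|$.

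A signed measure $\mu$ has total variation $\|\mu\|$ and Fourier transform $\hat\mu(\omega)=\int e^{-j2\pi\omega^\top x}d\mu(x)$, where $j^2=-1$. The same convention applies to functions. The Radon transform $\mathcal R\phi(\alpha,t)$ is the integral of $\phi$ over the hyperplane $\alpha^\top x=t$.

## III. Reliability of Randomized ReLUs

### A. Background

Let $\mathcal F_k$ be the set of real functions $f(x)=\int e^{j2\pi\omega^\top x}\hat f(\omega)d\omega$ with

$$
|\hat f(\omega)|\le\frac1{1+\|\omega\|^k}.
$$

We approximate these functions on $B$. This is the setting of [1] with $\rho=R=1$. Other values of $\rho$ and of the radius $R$ follow by rescaling, which changes only the constants. Let $f_*$ be the radial function with $\hat f_*(\omega)=(1+\|\omega\|^k)^{-1}$. All its translates belong to $\mathcal F_k$.

As in [1], a network is a finite sum

$$
f_N(x)=a^\top x+b+\sum_i c_i\sigma_{\theta_i}(x).
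$$

For $S\subset\mathbb S^{n-1}\times\mathbb R$, let $\mathcal E(f,S)$ be the infimum of $\sup_B|f-f_N|$ over networks with all $\theta_i\in S$. The width and the coefficients are unrestricted.

Let $\mathcal M$ be the set of signed measures on $B$ that annihilate affine functions and have $\|\mu\|\le1$. For $\mu\in\mathcal M$, define

$$
u_\mu(\theta)=\int\sigma_\theta\,d\mu,\qquad H_\mu=\{\theta:u_\mu(\theta)\ne0\}.
$$

The function $u_\mu$ is continuous, even in $\theta$, and $1$-Lipschitz in $t$, and it vanishes for $|t|\ge1$. Hence $|u_\mu|\le1$, and $H_\mu$ is an open set contained in $\Omega$.

By the Hahn–Banach theorem, the distance in $C(B)$ from $f$ to a nonempty convex set $\mathcal G$ is $\sup_{\|\mu\|\le1}(\int f\,d\mu-\sup_{g\in\mathcal G}\int g\,d\mu)$. In particular,

$$
\mathcal E(f,S)=\sup\Big\{\int f\,d\mu:\ \mu\in\mathcal M,\ H_\mu\cap S=\emptyset\Big\}. \tag{2}
$$

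For finitely many fixed parameters $(\theta_i)_{i\in I}$ and $\Lambda>0$, the same formula gives

$$
\min_{a,\,b,\,|c_i|\le\Lambda}\ \sup_B|f-f_N|
=\sup_{\mu\in\mathcal M}\Big(\int f\,d\mu-\Lambda\sum_{i\in I}|u_\mu(\theta_i)|\Big). \tag{3}
$$

### B. Matching Lower and Upper Bounds

The first theorem shows that every sampling distribution gives small probability to some indispensable set of neurons.

**Theorem 1.** *Let $P$ be any Borel probability measure on $\mathbb S^{n-1}\times\mathbb R$, and let $0<\delta\le1$. There are an open set $H$ and a translate $f$ of $f_*$ such that*

$$
P(H)\le\delta\qquad\text{and}\qquad\mathcal E(f,H^c)\ge c\,\delta^\gamma .
$$

*If $P=\lambda$, one can take $f=f_*$.*

To state the upper bound, set

$$
\beta_0=\min\Big\{1,\frac{n+3}{2n}\Big\},\qquad
\kappa=\begin{cases}1,&k>n+2,\\ (k-n)/3,&k\le n+2,\end{cases}\qquad
\beta=\kappa\beta_0 .
$$

**Theorem 2.** *Let $\boldsymbol\theta_1,\dots,\boldsymbol\theta_m$ be i.i.d. with distribution $P\ge p_{\min}\lambda$. Assume that $M=p_{\min}m\ge2$, and let $\nu\in(0,1)$. With probability at least $1-\nu$, the following holds simultaneously for all $f\in\mathcal F_k$, all integers $D\ge0$, and all $I\subset\{1,\dots,m\}$ that omit at most $D$ indices. Some network with parameters $(\boldsymbol\theta_i)_{i\in I}$ satisfies*

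$$
\sup_B|f-f_N|\le C\Big(\frac{\log^2M}{M}\Big)^{\beta}+C\Big(\frac{D+\log(1/\nu)}{M}\Big)^{\gamma}. \tag{4}
$$

*If $k>n+2$, the network can be chosen with $|c_i|\le C/M$ for all $i$.*

For $k\ge n+3$, both exponents in (4) exceed $1/2$, and the coefficient bound has the same form as in [1]. Write $\boldsymbol S_m=\{\boldsymbol\theta_1,\dots,\boldsymbol\theta_m\}$. The two theorems match in three ways.

**Corollary 1 (Failure probability).** *Let $P=\lambda$. If $0<\epsilon\le c$ and $m\ge C\epsilon^{-1/\beta}\log^2(1/\epsilon)$, then*

$$
e^{-Cm\epsilon^{1/\gamma}}\le\mathbb P\big(\mathcal E(f_*,\boldsymbol S_m)>\epsilon\big)\le\mathbb P\Big(\sup_{f\in\mathcal F_k}\mathcal E(f,\boldsymbol S_m)>\epsilon\Big)\le e^{-cm\epsilon^{1/\gamma}} .
$$

*The first inequality holds for every $m$. It also holds for every $P$, if $f_*$ is replaced by a translate that depends only on $P$ and $\epsilon$.*

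**Corollary 2 (Loss of neurons).** *Let $1\le D<m$. From any $m$ neurons one can remove at most $D$ so that some $f\in\mathcal F_k$ has error at least $c(D/m)^\gamma$, even after refitting. Conversely, suppose that the neurons are i.i.d. uniform and $D/m\ge(m^{-1}\log^2m)^{\beta/\gamma}$. With probability at least $1-e^{-D}$, every $f\in\mathcal F_k$ can be fitted with error at most $C(D/m)^\gamma$ after every removal of $D$ neurons.*

**Corollary 3 (Unsampled parameters).** *For $0<\delta\le1$,*

$$
c\,\delta^\gamma\le\sup_{\lambda(H)\le\delta}\ \sup_{f\in\mathcal F_k}\mathcal E(f,\Omega\setminus H)\le C\delta^\gamma .
$$

**Remark 1.** Sharpness is claimed for the second term of (4), not the first. When $n\ge3$ and $k>n+2$, the first term has the same power of the width as the $L_2$ bound of [4]. Unlike [1], we do not track how the constants depend on $n$.

**Remark 2.** The importance sampling coefficients of [1] do not give this improvement. At a fixed $x$, their error is an average of bounded, centered i.i.d. variables. If the variance is positive, Cramér's theorem gives a large deviation rate of order $\epsilon^2$. The coefficients in Theorem 2 can be found by minimizing the uniform error, which is a convex problem.

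The proofs are organized around (2). The question is how large $\int f\,d\mu$ can be when $\lambda(H_\mu)\le\delta$. A second difference on a segment of length $\delta$ gives order $\delta^{\min\{k-n,2\}}$.

To obtain $\delta^{(k-1)/n}$, we flatten a function onto a plate of thickness $1/L$, where $L\approx\delta^{-1/n}$. The hyperplanes that run along the plate have measure about $L^{-n}$. Removing only these does no harm, because ridge functions with directions in any nonempty open set span a dense subspace [18]. We therefore need a function that also annihilates nearly all transverse neurons exactly.

Subsections C and D carry out this construction. Subsection E shows that no measure does better, and Subsection F passes from $\lambda$ to a finite sample.

### C. A Function with a Thin Radon Transform

**Theorem 3.** *For all integers $n\ge2$ and $K\ge0$, there is a nonzero real function $\phi\in C^K(\mathbb R^n)$, supported in $B$, such that*

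$$
\int_{\{\mathcal R\phi\ne0\}}|\alpha_n|^{-n-1}\,d\lambda<\infty . \tag{5}
$$

On the hemisphere $\alpha_n>0$, the slope–intercept coordinates $(\xi,s)=(\alpha',t)/\alpha_n$ satisfy

$$
d\xi\,ds=C_n\,\alpha_n^{-n-1}\,d\alpha\,dt \tag{6}
$$

for a constant $C_n$. So (5) says that $\mathcal R\phi$ vanishes outside a set of finite measure in these coordinates.

In this subsection, constants depend only on $n$ and $K$. Fix a smooth even function $\zeta\ge0$, supported in $[-1,1]$, with $\int\zeta=1$. Let $\mathcal A$ be the space of finite sums

$$
g(y,t)=\sum_{l\text{ even}}y^lg_l(t),
$$

where each $g_l$ is real, smooth, even, and supported in $[-1,1]$. Equip it with the norm

$$
\|g\|_*=\max_{0\le i\le K+n+1}\ \sup_{|y|\le1,\ t\in\mathbb R}|\partial_t^ig(y,t)|.
$$

**Lemma 1.** *Let $g\in\mathcal A$, and assume that each $g_l$ is orthogonal to all polynomials of degree less than $l$. There is a smooth real $\phi$, supported in $B$, with $\mathcal R\phi(\alpha,t)=g(\alpha_n,t)$ and $\|\phi\|_{C^K}\le C\|g\|_*$. The constant does not depend on the degree of $g$.*

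*Proof.* The function $\hat g_l$ is even and entire, and it vanishes to order at least $l$ at zero. Thus $\hat g_l(r)=r^lG_l(r^2)$, where $G_l$ is entire and $|G_l(r^2)|$ is at most a constant times $e^{2\pi|\operatorname{Im}r|}$. Define an entire function on $\mathbb C^n$ by

$$
\Phi(\omega)=\sum_l\omega_n^l\,G_l(\omega^\top\omega).
$$

If $r^2=\omega^\top\omega$, then $2(\operatorname{Im}r)^2=|r^2|-\operatorname{Re}r^2\le2\|\operatorname{Im}\omega\|^2$. So $|\Phi(\omega)|$ is bounded by a polynomial in $\|\omega\|$ times $e^{2\pi\|\operatorname{Im}\omega\|}$. By the Paley–Wiener–Schwartz theorem, $\Phi=\hat\phi$ for a distribution $\phi$ supported in $B$.

For real $r$ and $\alpha\in\mathbb S^{n-1}$,

$$
\Phi(r\alpha)=\int e^{-j2\pi rt}g(\alpha_n,t)\,dt .
$$

Hence $\Phi$ is real, even and rapidly decreasing on $\mathbb R^n$, and so $\phi$ is real and smooth. The Fourier slice theorem identifies $\mathcal R\phi$. Integration by parts gives $|\Phi(\omega)|\le C\|g\|_*(1+\|\omega\|)^{-K-n-1}$ on $\mathbb R^n$, which implies the $C^K$ bound. ∎

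The next lemma moves a function of $t$ onto a very small set without changing its low moments. The cost is polynomial.

**Lemma 2.** *There is $A=A(n,K)>0$ with the following property. For each integer $N\ge2$, there are a set $E_N\subset[-1,1]$ with $|E_N|\le N^{-n-2}$ and a linear map $Q_N$ on the even continuous functions on $[-1,1]$ such that:*

1. *$Q_Ng$ is smooth, even, and supported in $E_N$;*
2. *$Q_Ng-g$ is orthogonal to all polynomials of degree at most $3N$;*
3. *$\|Q_Ng\|_{C^{K+n+1}}\le N^A\|g\|_\infty$.*

*Proof.* Let $J=3N$ and $\Delta=N^{-n-3}/100$. For $|s|\le1-\Delta$, set $\zeta_s(t)=\Delta^{-1}\zeta((t-s)/\Delta)$. For a polynomial $p$ of degree at most $J$, set $\tilde p(s)=\int p\,\zeta_s$. Markov's inequality, $\|p'\|_\infty\le J^2\|p\|_\infty$ on $[-1,1]$, gives

$$
\max_{|s|\le1-\Delta}|\tilde p(s)|\ge(1-2\Delta J^2)\|p\|_\infty\ge\tfrac12\|p\|_\infty .
$$

The functions $\tilde p$ therefore form a space of dimension $J+1$.

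Choose $s_0,\dots,s_J\in[-1+\Delta,1-\Delta]$ to maximize the absolute value of the interpolation determinant of this space. By Cramer's rule, there are polynomials $p_0,\dots,p_J$ of degree at most $J$ with $\tilde p_i(s_l)=\mathbf 1\{i=l\}$ and $|\tilde p_i|\le1$. Then $\|p_i\|_\infty\le2$, and $p=\sum_i\tilde p(s_i)p_i$ whenever $\deg p\le J$. It follows that

$$
\sum_{i=0}^J\Big(\int_{-1}^1 g\,p_i\Big)\zeta_{s_i}
$$

has the same moments as $g$ up to degree $J$. Since $g$ is even, so does the even part of this sum, which we take as $Q_Ng$.

Let $E_N$ be the union of the intervals of radius $\Delta$ around the points $\pm s_i$. Its length is at most $4(J+1)\Delta\le N^{-n-2}$. Finally, $\|Q_Ng\|_{C^{K+n+1}}\le CJ\Delta^{-K-n-2}\|g\|_\infty$, which gives item 3 because $N\ge2$. ∎

*Proof of Theorem 3.* We alternate two operations. Lemma 2 thins the support in $t$, and a cutoff removes the directions with small $\alpha_n$. The cutoff violates the hypothesis of Lemma 1, so the removed part is expanded in polynomials and passed to later stages. A factor $\alpha_n^q$ makes the process converge.

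*Cutoffs.* Fix an even integer $q\ge4A+2$, and let $N_s=q^{2^s}$ for $s\ge0$. Thus $N_{s+1}=N_s^2$. Fix a smooth even function $\chi$ with $0\le\chi\le1$ that equals $1$ on $[-\frac12,\frac12]$ and is supported in $[-1,1]$. Set $\chi_s(y)=\chi(N_sy)$.

For $i>s$, let $p_{s,i}$ be the best uniform approximation to $\chi_s$ on $[-1,1]$ by a polynomial of degree at most $N_i$. It is even. Jackson's theorem [19] bounds the error of best approximation of degree $N\ge r$ by $C_rN^{-r}$ times the supremum of the $r$th derivative. Taking $r=2q$ gives

$$
\|\chi_s-p_{s,i}\|_\infty\le C(N_s/N_i)^{2q}\le CN_i^{-q}.
$$

Put $p_{s,s}=0$ and $\chi_{s,i}=p_{s,i}-p_{s,i-1}$. On $[-1,1]$,

$$
\sum_{i>s}\chi_{s,i}=\chi_s,\qquad|\chi_{s,i}|\le C,\qquad|y^q\chi_{s,i}(y)|\le CN_{i-1}^{-q}. \tag{7}
$$

For $i\ge s+2$, the last bound follows from the Jackson estimate. For $i=s+1$, it also uses $|y^q\chi_s(y)|\le N_s^{-q}$.

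*Recursion.* Let $h_0(y,t)=\zeta^{(q)}(t)$. For $i\ge1$, define elements of $\mathcal A$ by

$$
v_i=\sum_{s<i}\chi_{s,i}(y)\,h_s,\qquad h_i=Q_{N_i}v_i,
$$

where $Q_{N_i}$ acts in the variable $t$. By induction, $v_i$ and $h_i$ have degree at most $N_1+\dots+N_i\le2N_i$ in $y$.

So $y^q(h_i-v_i)$ has degree at most $3N_i$ in $y$. Its coefficients are orthogonal to all polynomials in $t$ of degree at most $3N_i$. Lemma 1 therefore gives a function $\phi_i$ whose Radon transform is $y^q(h_i-v_i)$, with $y=\alpha_n$. It also gives $\phi_0$ with Radon transform $y^qh_0$, since $\zeta^{(q)}$ is orthogonal to polynomials of degree less than $q$.

*Convergence.* Let $X_i=\sum_{s\le i}\|h_s\|_*$. Lemma 2 and (7) give $X_i\le CN_i^AX_{i-1}$. Since $N_1\cdots N_i\le N_i^2$ and $N_i$ grows doubly exponentially, $X_i\le CN_i^{2A+1}$. The last bound in (7) now gives

$$
\|y^qv_i\|_*\le\sum_{s<i}\|y^q\chi_{s,i}h_s\|_*\le CN_{i-1}^{2A+1-q}. \tag{8}
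$$

The map $Q_{N_i}$ commutes with multiplication by $y^q$, so

$$
\|y^qh_i\|_*\le N_i^A\|y^qv_i\|_*\le CN_{i-1}^{4A+1-q}\le C/N_{i-1}.
$$

Hence $\phi=\sum_{i\ge0}\phi_i$ converges in $C^K$ and is supported in $B$.

Only $\phi_0$ contributes to the $q$th moment of $\mathcal R\phi$. Thus $\int t^q\,\mathcal R\phi(\alpha,t)\,dt=q!\,\alpha_n^q$, and $\phi\ne0$.

*Support.* By (8), the double series for $\sum_iy^qv_i$ converges absolutely. Summing over $i$ first and using (7), we get

$$
\mathcal R\phi=\sum_{s\ge0}y^qh_s-\sum_{i\ge1}y^qv_i=\sum_{s\ge0}\big(1-\chi_s(y)\big)\,y^qh_s(y,t).
$$

The term with index $s$ vanishes unless $|\alpha_n|\ge1/(2N_s)$. For $s\ge1$, it also vanishes unless $t\in E_{N_s}$. The integral in (5) is therefore at most

$$
(2N_0)^{n+1}+\sum_{s\ge1}(2N_s)^{n+1}N_s^{-n-2}<\infty .\qquad∎
$$

### D. Segments and Plates

**Lemma 3.** *For $0<\delta\le1$, there is $\mu\in\mathcal M$, supported in $\frac12B$, with $\lambda(H_\mu)\le\delta$ and $\int f_*\,d\mu\ge c\,\delta^\gamma$.*

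*Proof.* Since $\delta^\gamma=\max\{\delta^{k-n},\delta^2,\delta^{(k-1)/n}\}$, it suffices to attain each of the three powers.

*Segments.* Let $\mu$ have mass $\frac12$ at the origin and mass $-\frac14$ at each of $(\pm\delta/2,0,\dots,0)$. Then $u_\mu(\alpha,t)=0$ for $|t|\ge\delta/2$, so $\lambda(H_\mu)\le\delta$. Moreover,

$$
\int f_*\,d\mu=\int\frac{\sin^2(\pi\delta\omega_1/2)}{1+\|\omega\|^k}\,d\omega\ge\int_{\|\omega\|\le1/\delta}\frac{\delta^2\omega_1^2}{1+\|\omega\|^k}\,d\omega .
$$

Restricting to $\|\omega\|\le1$ gives $c\delta^2$. Restricting to $\|\omega\|\ge1/(2\delta)$ gives $c\delta^{k-n}$.

*Plates.* For a compactly supported measure $\mu$, let

$$
U_\mu(\xi,s)=\int\sigma(\xi^\top x'+x_n-s)\,d\mu(x),
$$

and let $V(\mu)$ be the Lebesgue measure of $\{U_\mu\ne0\}\subset\mathbb R^n$. For $\mu\in\mathcal M$, equation (6) and the evenness of $u_\mu$ give $\lambda(H_\mu)\le CV(\mu)$.

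Let $l=\lceil k\rceil$, take $\phi$ from Theorem 3 with $K=l+n+1$, and set $d\mu=\partial_{x_n}^l\phi\,dx$. This measure is nonzero and annihilates affine functions. Integration by parts gives

$$
\int\sigma(\alpha^\top x-t)\,d\mu(x)=\alpha_n^l\,\partial_t^{l-2}\mathcal R\phi(\alpha,t).
$$

A zero of a $C^1$ function of $t$ at which the derivative is nonzero is isolated. So each differentiation in $t$ enlarges the nonvanishing set by at most a null set. Hence (5) and (6) give $V(\mu)<\infty$.

The function $|\omega_n|^{-k}\hat\mu(\omega)$ is integrable, because $\hat\mu=(j2\pi\omega_n)^l\hat\phi$ and $|\hat\phi|\le C(1+\|\omega\|)^{-K}$. It is nonzero, so its Fourier transform is nonzero at some point. After translating $\mu$, we may therefore assume that

$$
Z=\int|\omega_n|^{-k}\hat\mu(\omega)\,d\omega\ne0 .
$$

The number $Z$ is real because $\mu$ is real. Translation preserves $V$, and a dilation multiplies $V$ and $Z$ by positive numbers. After a dilation and a scalar multiplication, we may also assume that $\mu$ is supported in $\frac12B$, that $\|\mu\|=1$, and that $Z>0$. This measure depends only on $n$ and $k$.

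For $L\ge1$, let $\mu_L\in\mathcal M$ be the image of $\mu$ under $x\mapsto(x',x_n/L)$. Then $U_{\mu_L}(\xi,s)=L^{-1}U_\mu(L\xi,Ls)$, so

$$
\lambda(H_{\mu_L})\le CV(\mu_L)=CL^{-n}V(\mu).
$$

Since $\hat\mu_L(\omega)=\hat\mu(\omega',\omega_n/L)$, dominated convergence gives

$$
L^{k-1}\int f_*\,d\mu_L=\int\frac{L^k\hat\mu(\omega)}{1+\|(\omega',L\omega_n)\|^k}\,d\omega\ \longrightarrow\ Z\qquad(L\to\infty).
$$

Take $L=C\delta^{-1/n}$ with $C$ large. Then $\lambda(H_{\mu_L})\le\delta$ and $\int f_*\,d\mu_L\ge c\delta^{(k-1)/n}$. ∎

### E. An Uncertainty Inequality

The next lemma is a converse to Lemma 3. It allows $u_\mu$ to be small, rather than zero, outside a set of measure $\delta$.

**Lemma 4.** *Let $\mu\in\mathcal M$, $\tau\ge0$ and $0<\delta\le1$ satisfy $\lambda(|u_\mu|>\tau)\le\delta$. Put $T=\int\min\{|u_\mu|,\tau\}\,d\lambda$. Then, for all $f\in\mathcal F_k$,*

$$
\Big|\int f\,d\mu\Big|\le C(T^\kappa+\delta^\gamma).
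$$

*Proof.* Write $u=u_\mu$ and $G(r)=\int|\hat\mu(r\alpha)|\,d\alpha$. Then $G\le1$, and

$$
\Big|\int f\,d\mu\Big|\le C\int_0^\infty\frac{r^{n-1}}{1+r^k}\,G(r)\,dr . \tag{9}
$$

As in the integral representation of [1], Taylor's formula writes $\psi\in C^2[-1,1]$ as an affine function plus $\int_{-1}^1\psi''(t)\sigma(\cdot-t)\,dt$. Therefore

$$
\int\psi(\alpha^\top x)\,d\mu(x)=\int_{-1}^1\psi''(t)\,u(\alpha,t)\,dt . \tag{10}
$$

In particular, $\hat\mu(r\alpha)=-(2\pi r)^2\int e^{-j2\pi rt}u(\alpha,t)\,dt$.

Split $u=u_1+u_2$, where $u_1$ is $u$ clipped to $[-\tau,\tau]$. Let $w(\alpha)=|\{t:|u(\alpha,t)|>\tau\}|$. The function $u_2(\alpha,\cdot)$ is $1$-Lipschitz and vanishes outside a set of length $w(\alpha)$. Hence

$$
\int|\partial_tu_2|\,dt\le w,\qquad\int|u_2|\,dt\le w^2,\qquad\int w\,d\alpha\le2\delta,\qquad\iint|u_1|\,dt\,d\alpha=2T. \tag{11}
$$

We claim that $G(r)\le Cr^2T+CW(r)$, where $W$ is any of

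$$
\begin{aligned}
W_1(r)&=\int\min\{1,r^2w^2\}\,d\alpha,\\
W_2(r)&=r\delta,\\
W_3(r)&=r^2\sum_{i\ge0}2^{-2^i}\int w^2\,\mathbf 1\{w\le C2^{i(n-1)}(1+r)^{n-1}\delta\}\,d\alpha .
\end{aligned}
$$

For $W_1$, this follows from (11) and $|\hat\mu|\le1$. For $W_2$, integrate the $u_2$ term by parts once and use (11).

For $W_3$, we show that the directions with large $w$ can be discarded. Let $p$ be a complex polynomial of degree at most $N$, with $N\ge1$. By (10),

$$
Y(\alpha)=\int p(t)\,u(\alpha,t)\,dt
$$

is the restriction to the sphere of a polynomial of degree at most $N+2$. These restrictions form a rotation-invariant space of dimension at most $C_0N^{n-1}$. The diagonal of its reproducing kernel is constant and equal to the dimension. Thus $\|Y\|_\infty^2\le C_0N^{n-1}\|Y\|_2^2$, which implies $\|Y\|_\infty\le C_0N^{n-1}\|Y\|_1$.

By (11), the set $\{w>4C_0N^{n-1}\delta\}$ has measure at most $(2C_0N^{n-1})^{-1}$. It therefore carries at most half of $\|Y\|_1$. Integrating over its complement gives

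$$
\|Y\|_1\le2\max_{[-1,1]}|p|\ \Big(2T+\int w^2\,\mathbf 1\{w\le4C_0N^{n-1}\delta\}\,d\alpha\Big). \tag{12}
$$

If $N\ge35r$, the first $N$ terms of the Taylor series of $e^{-j2\pi rt}$ have error at most $(2\pi r)^N/N!\le2^{-N}$ on $[-1,1]$. Telescoping along $N=2^i\lceil35(1+r)\rceil$ gives

$$
e^{-j2\pi rt}=\sum_{i\ge0}p_i(t),\qquad\deg p_i\le2^i\lceil35(1+r)\rceil,\qquad\max_{[-1,1]}|p_i|\le4\cdot2^{-2^i}.
$$

Applying (12) to each $p_i$ proves the claim for $W_3$.

Since $G\le1$ and $0<\kappa\le1$, the claim implies $G(r)\le C(r^2T)^\kappa+CW(r)$. The first term contributes at most $CT^\kappa$ to (9), because $2\kappa<k-n$. It remains to bound the contribution of $W$.

*Case $n<k\le n+1$.* Use $W_1$. By scaling in $r$ and Jensen's inequality, the contribution is at most

$$
C\iint r^{n-1-k}\min\{1,r^2w^2\}\,dr\,d\alpha\le C\int w^{k-n}\,d\alpha\le C\delta^{k-n}.
$$

*Case $n+1<k\le2n+1$.* Let $L=\delta^{-1/n}$. For $r>L$, use $W_2$. Its contribution is at most $C\delta L^{n+1-k}=C\delta^{(k-1)/n}$.

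For $r\le L$, use $W_3$. On this range,

$$
\frac{r^{n+1}}{1+r^k}\le CL^{2n+1-k}(1+r)^{-n}.
$$

For all $w,z>0$, we also have

$$
\int_0^\infty(1+r)^{-n}\,\mathbf 1\{w\le z(1+r)^{n-1}\}\,dr\le\frac zw .
$$

Integrating in $r$ first, with $z=C2^{i(n-1)}\delta$, bounds the contribution by

$$
CL^{2n+1-k}\sum_{i\ge0}2^{-2^i}2^{i(n-1)}\,\delta\int w\,d\alpha\le CL^{2n+1-k}\delta^2=C\delta^{(k-1)/n}.
$$

*Case $k>2n+1$.* The weight in (9) is at most twice the weight for $k=2n+1$. The previous case gives $C\delta^2$. ∎

### F. Sampling the Level Sets

We use the following result [15, Theorem 1]. For every probability measure $\varrho$ on $\mathbb S^n$ and every $N\ge1$, there is a probability measure $\varrho'$ on at most $N$ points of $\mathbb S^n$ with

$$
\sup_{\theta\in\mathbb S^n}\Big|\int|\theta^\top y|\,d(\varrho-\varrho')(y)\Big|\le CN^{-(n+3)/(2n)}. \tag{13}
$$

It applies here because $u_\mu$ is itself an integral of neurons, viewed as functions of $\theta$.

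**Lemma 5.** *Under the assumptions of Theorem 2, with probability at least $1-\nu$, all $\mu\in\mathcal M$ and $s\in(0,1]$ satisfy*

$$
M\lambda(|u_\mu|>s)\le2\,\#\{i:|u_\mu(\boldsymbol\theta_i)|>s/6\}+Cs^{-1/\beta_0}\log(2/s)+2\log(1/\nu).
$$

*Proof.* Since $\mu$ annihilates affine functions, $u_\mu(\theta)=\frac12\int|\theta^\top(x,-1)|\,d\mu(x)$. Normalizing $(x,-1)$ writes this as the integral of $|\theta^\top y|$ against a signed measure on $\mathbb S^n$ of total variation at most $1$.

Let $0<\tau\le1$, and apply (13) to the normalized positive and negative parts of this measure, with $N=\lceil C\tau^{-1/\beta_0}\rceil$. On $\Omega$, the function $u_\mu$ is then within $\tau/2$ of a sum $\sum_{i\le2N}c_i|\theta^\top y_i|$ with $\sum|c_i|\le1$.

Move each $y_i$ to a fixed $\tau/8$-net of $\mathbb S^n$, and round each $c_i$ to a multiple of $\tau/(16N)$. This changes the sum by at most $\tau/2$. We obtain a deterministic set $\mathcal N_\tau$ of continuous functions that approximates every $u_\mu$ to within $\tau$ on $\Omega$, with

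$$
\log\#\mathcal N_\tau\le C\tau^{-1/\beta_0}\log(2/\tau).
$$

For a Borel set $F\subset\Omega$, let $\boldsymbol z(F)$ be the number of samples in $F$. Then

$$
\mathbb E\,e^{-\boldsymbol z(F)}=\big(1-(1-e^{-1})P(F)\big)^m\le e^{-M\lambda(F)/2}.
$$

By Markov's inequality, $M\lambda(F)\le2\boldsymbol z(F)+2x$ except with probability at most $e^{-x}$.

Apply this to $F=\{\theta\in\Omega:|v(\theta)|>2\tau\}$ for all $\tau\in\{2^{-1},2^{-2},\dots\}$ and $v\in\mathcal N_\tau$, with $x=\log(\#\mathcal N_\tau/(\tau\nu))$. The exceptional probabilities sum to at most $\nu$.

Given $\mu$ and $s$, choose a dyadic $\tau\in(s/6,s/3]$ and $v\in\mathcal N_\tau$ within $\tau$ of $u_\mu$. The result follows from

$$
\{|u_\mu|>s\}\subset\{|v|>2\tau\}\subset\{|u_\mu|>s/6\}.\qquad∎
$$

### G. Proofs of the Main Results

*Proof of Theorem 1.* If $P=\lambda$, take $H=H_\mu$ from Lemma 3 and apply (2).

For general $P$, we move $\mu$ by a random rigid motion. Let $\boldsymbol O$ be a Haar-distributed orthogonal matrix, and let $\boldsymbol z$ be independent and uniform on $\frac12B$. The image $\boldsymbol\mu$ of $\mu$ under $x\mapsto\boldsymbol Ox+\boldsymbol z$ lies in $\mathcal M$, and

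$$
u_{\boldsymbol\mu}(\alpha,t)=u_\mu(\boldsymbol O^\top\alpha,\ t-\alpha^\top\boldsymbol z).
$$

For fixed $(\alpha,t)$, the two arguments on the right are independent. The first is uniform on the sphere, and the second has a density bounded in terms of $n$. By Fubini's theorem, $\mathbb E\,P(H_{\boldsymbol\mu})\le C_1\lambda(H_\mu)$ for some $C_1=C_1(n)\ge1$.

Apply Lemma 3 with $\delta/C_1$ in place of $\delta$. Some realization $\mu'$, with shift $z$, then has $P(H_{\mu'})\le\delta$. Since $f_*$ is radial,

$$
\int f_*(x-z)\,d\mu'(x)=\int f_*\,d\mu\ge c\delta^\gamma .
$$

Take $H=H_{\mu'}$ and $f=f_*(\cdot-z)$, and apply (2). ∎

*Proof of Theorem 2.* Work on the event of Lemma 5, and set $\delta=4(D+\log(1/\nu))/M$. If $\delta\ge1$, the zero network satisfies (4). So assume that $\delta<1$.

Fix $\mu\in\mathcal M$. Let $\tau\in[0,1]$ be the least number with $\lambda(|u_\mu|>\tau)\le\delta$. For $0<s<\tau$, we have

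$$
2D+2\log(1/\nu)=\tfrac12M\delta\le\tfrac12M\lambda(|u_\mu|>s).
$$

The omitted neurons and the confidence term in Lemma 5 can therefore be absorbed into the left side:

$$
\lambda(|u_\mu|>s)\le\frac4M\#\{i\in I:|u_\mu(\boldsymbol\theta_i)|>s/6\}+\frac CMs^{-1/\beta_0}\log\frac2s . \tag{14}
$$

Let $\eta=(M^{-1}\log^2M)^{\beta_0}<1$. Since $\beta_0\le1$,

$$
\frac1M\int_\eta^1s^{-1/\beta_0}\log\frac2s\,ds\le\frac{\eta^{1-1/\beta_0}}M\int_\eta^1\frac{\log(2/s)}s\,ds\le C\eta .
$$

Using the trivial bound $1$ for $s\le\eta$ and (14) for $\eta<s<\tau$, we obtain

$$
T=\int_0^\tau\lambda(|u_\mu|>s)\,ds\le\frac{24}M\sum_{i\in I}|u_\mu(\boldsymbol\theta_i)|+C\eta .
$$

If $u_\mu(\boldsymbol\theta_i)=0$ for all $i\in I$, Lemma 4 gives $\int f\,d\mu\le C(\eta^\kappa+\delta^\gamma)$. By (2), this proves (4).

If $k>n+2$, then $\kappa=1$. In that case Lemma 4 gives, for every $\mu\in\mathcal M$,

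$$
\int f\,d\mu-\frac CM\sum_{i\in I}|u_\mu(\boldsymbol\theta_i)|\le C(\eta+\delta^\gamma).
$$

Now (3) gives (4) with $|c_i|\le C/M$. ∎

*Proof of the corollaries.* For Corollary 1, apply Theorem 1 with $\delta=C\epsilon^{1/\gamma}\le\frac12$, where $C$ is large enough that $\mathcal E(f,H^c)>\epsilon$. All samples miss $H$ with probability at least $(1-\delta)^m\ge e^{-2\delta m}$. For the upper bound, apply Theorem 2 with $D=0$ and $\log(1/\nu)=cm\epsilon^{1/\gamma}$. Each term of (4) is then at most $\epsilon/2$.

For Corollary 2, apply Theorem 1 to the empirical distribution of the neurons with $\delta=D/m$, and remove the neurons in $H$. The converse is Theorem 2 with $\nu=e^{-D}$.

For Corollary 3, the lower bound is Theorem 1. The upper bound follows from (2) and Lemma 4 with $\tau=0$. ∎

## IV. Application

### A. Setup and Existing Results

Consider the plant $\dot x_t=Ax_t+B_p(u_t+f(x_t))$ with an unknown nonlinearity $f:\mathbb R^n\to\mathbb R^\ell$. The model reference adaptive controller of [2, Chapter 12] uses a fixed regressor $\Psi$. As summarized in [1, Theorem 2], its analysis requires an operating ball that contains the reference trajectory with a margin proportional to $\epsilon_0$. We scale this ball to be $B$. The analysis also requires a matrix $\Theta$, which may be unknown, and a known function $\epsilon_{\max}$ such that

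$$
\sup_{x\in B}\|f(x)-\Theta\Psi(x)\|\le\epsilon_0, \tag{15}
$$

$$
\|f(x)-\Theta\Psi(x)\|\le\epsilon_{\max}(x)\quad\text{for all }x\in\mathbb R^n. \tag{16}
$$

The tracking error is then ultimately bounded by a constant times $\epsilon_0$.

In [1], the regressor $\boldsymbol\Psi$ consists of $1$, $x$ and $m$ random neurons. Order $\ell\epsilon_0^{-2}\log(4\ell/\nu)$ neurons are shown to ensure (15) with probability $1-\nu$ for a given $f$.

### B. The Number of Neurons Needed for Confidence

**Lemma 6.** *Let $k>n+2$, $0<\nu\le\frac12$ and $\epsilon=\epsilon_0/\sqrt\ell\le c$, and let $D\ge0$ be an integer. Call $f$ admissible if all its entries lie in $\mathcal F_k$.*

*(a) Suppose that the neurons are i.i.d. uniform and*

$$
m\ge C\epsilon^{-1/\beta}\log^2(1/\epsilon)+C\epsilon^{-1/\gamma}\big(D+\log(1/\nu)\big).
$$

*With probability at least $1-\nu$, for every admissible $f$ and after every removal of at most $D$ neurons, some $\Theta$ satisfies (15) and (16) with $\epsilon_{\max}(x)=C\sqrt\ell\,(1+\|x\|)$.*

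*(b) Let the neurons be i.i.d. from any distribution. Suppose that for each admissible $f$, with probability at least $1-\nu$, condition (15) can be met after every removal of at most $D$ neurons. Then*

$$
m\ge c\,\epsilon^{-1/\gamma}\big(D+\log(1/\nu)\big).
$$

*Proof.* For (a), Theorem 2 approximates every entry of every admissible $f$ to within $\epsilon$ on a single event. This gives (15). Each resulting network has $\sum|c_i|\le C$ and is bounded by $C$ on $B$. Its affine part therefore has $\|a\|+|b|\le C$, and the network is bounded by $C(1+\|x\|)$ on $\mathbb R^n$. The entries of $f$ are bounded by $C$, so (16) follows.

For (b), Theorem 1 gives $g\in\mathcal F_k$ and $H$ with $P(H)\le\delta=C\epsilon^{1/\gamma}\le\frac12$ and $\mathcal E(g,H^c)>\epsilon$. Let every entry of $f$ equal $g$. If (15) holds, the average of the entries of $\Theta\boldsymbol\Psi$ approximates $g$ to within $\epsilon$. Some remaining neuron must then lie in $H$.

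So, with probability at least $1-\nu$, more than $D$ samples lie in $H$. Markov's inequality gives $2\delta m\ge D+1$. Also, $e^{-2\delta m}\le(1-\delta)^m\le\nu$, so $2\delta m\ge\log(1/\nu)$. Adding these two bounds proves (b). ∎

Part (b) concerns the approximation hypothesis (15). It is not a lower bound on the tracking error of arbitrary controllers.

## V. Conclusion and Future Directions

For fixed $n\ge2$ and Fourier decay of order $k>n$, the exponent $\gamma$ in (1) determines the worst-case effect of an unlucky draw, of lost neurons in a wide network, and of unsampled parameters. In the setting of [1] with $k=n+3$, the confidence term $(\log(1/\nu)/m)^{1/2}$ improves to $(\log(1/\nu)/m)^{1+2/n}$. No i.i.d. sampling scheme improves this power.

Several questions remain. The constants in the failure exponent are undetermined, including their dependence on dimension. We also do not know whether least squares or an online adaptive law attains the reliability of the best uniform fit. Finally, Theorem 3 allows any finite number of derivatives, which suggests using it for higher powers of the ReLU and for the approximation of gradients.
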